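# A Short Correctness Proof for the Greedy Algorithm under the Two-Level Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Rusmevichientong showed that a greedy algorithm solves the unconstrained assortment problem under the two-level nested logit model in $O(nm\log m)$ time. In their setting there are $m$ nests of $n$ products sorted by revenue, the dissimilarity parameters lie in $(0,1]$, and the no-purchase option is outside the nests. We give a short, self-contained proof of this theorem and of their optimality condition. It uses two identities and the convexity of one function of one variable. The optimality of revenue-ordered assortments, which the original proof imports, follows along the way.

*Keywords:* assortment optimization, nested logit model, greedy algorithm, optimality condition, convexity

## 1. Introduction

A seller who adds a product to an assortment gains some new sales and diverts others from more profitable products. Under the multinomial logit model, it is best to offer every product above a revenue threshold [1]. The nested logit model [2] allows closer substitution within groups of products, called nests. In the setting described below, Davis, Gallego and Topaloglu [3] proved that some optimal assortment is revenue-ordered within each nest, and they found one by linear programming. Li and Rusmevichientong [4] replaced the linear program with a greedy algorithm.

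The correctness proof in [4] starts from the structure theorem of [3]. It then passes through a removal lemma, an optimality condition, a lumpiness theorem and a containment induction, and it ends with an argument by contradiction. The shortest other route that we know is that of Gallego and Topaloglu [5], who linearize the problem in each nest at an auxiliary threshold built from an unknown optimal assortment. Xie [6] combines their reduction with upper envelopes of lines, and [7] treats trees of arbitrary depth. These papers analyze other algorithms, so they do not by themselves prove the theorem of [4].

In this paper, we prove the optimality condition (Theorem 2.3) and the correctness and running time of the greedy algorithm (Theorem 3.1) under the assumptions of [4]. The key observation is that, for a natural score, no subset of a nest beats both of the revenue-ordered subsets adjacent to it in total weight (Lemma 2.2). Unlike the reduction in [5], this requires no optimal assortment and no auxiliary threshold. The output of the algorithm then maximizes the score in every nest, which certifies its optimality. The imported structure theorem, the containment induction and the closing contradiction are not needed, nor is the optimality condition itself. Section 4 derives the sensitivity analysis of [4] from the same argument and observes that a single sorted instance can be solved in $O(nm)$ time.

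Several ingredients are known. The score is the usual device of fractional programming [8], applied to this model in [3, 5–7]; identity (1) below is essentially the computation behind Proposition 1 of [6]. The slope formula behind identity (2) is stated in [4], and we verify it here. Reading such slopes as adjusted revenues goes back to efficient sets [1] and the marginal revenue transformation [9]. Lemma 2.2 combines the fractional knapsack bound [10] with an endpoint argument of a kind familiar from [11]. Our contribution is the short proof that these ideas give when put together.

**Problem Description.** Nest $i\in\{1,\dots,m\}$ has a parameter $\tau_i\in(0,1]$ and $n$ products. Product $j$ of nest $i$ has weight $v_{ji}>0$ and revenue $r_{ji}$, where $r_{1i}\ge\dots\ge r_{ni}\ge0$. The no-purchase option has weight $v_0>0$. We write $[j,k]=\{j,\dots,k\}$ and call the sets $[1,k]$ *prefixes*, including $[1,0]=\varnothing$. For a subset $X$ of nest $i$, let

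$$V_i(X)=\sum_{j\in X}v_{ji},\qquad W_i(X)=V_i(X)^{\tau_i},\qquad \mathsf{Rev}_i(X)=\frac{\sum_{j\in X}r_{ji}v_{ji}}{V_i(X)},$$

with $\mathsf{Rev}_i(\varnothing)=0$. An assortment $\boldsymbol S=(S_1,\dots,S_m)$ consists of an arbitrary subset of each nest, and it earns

$$\mathsf{Rev}(\boldsymbol S)=\frac{\sum_i W_i(S_i)\,\mathsf{Rev}_i(S_i)}{D(\boldsymbol S)},\qquad\text{where}\quad D(\boldsymbol S)=v_0+\sum_i W_i(S_i).$$

An assortment is *optimal* if it maximizes $\mathsf{Rev}$. Arithmetic operations, comparisons and powers take unit time, and $\log m$ is read as $1$ when $m=1$.

## 2. Characterization of Optimal Assortments

We first recall the indices of [4]. Let $G_i(1,k)=\mathsf{Rev}_i([1,k])$, and for $2\le j\le k\le n$, let

$$G_i(j,k)=\mathsf{Rev}_i([1,k])-\frac{\mathsf{Rev}_i([1,k])-\mathsf{Rev}_i([j,k])}{f_i\big(V_i([1,j-1])/V_i([1,k])\big)},\qquad f_i(x)=\frac{x^{1-\tau_i}-x}{1-x}.$$

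We call $G_i(j,j)$ the *index* of product $j$. For a real number $z$, the *score* of a subset $X$ of nest $i$ at *level* $z$ is

$$h_i(X,z)=W_i(X)\,\big(\mathsf{Rev}_i(X)-z\big).$$

The following lemma shows that scores compare assortments and that indices compare scores.

**Lemma 2.1 (Two Identities).** *For any assortments $\boldsymbol S$ and $\boldsymbol T$, and for $z=\mathsf{Rev}(\boldsymbol S)$,*

$$\sum_i\big[h_i(T_i,z)-h_i(S_i,z)\big]=D(\boldsymbol T)\,\big(\mathsf{Rev}(\boldsymbol T)-\mathsf{Rev}(\boldsymbol S)\big).\tag{1}$$

*For any nest $i$, any real $z$ and any $0\le a<b\le n$,*

$$h_i([1,b],z)-h_i([1,a],z)=\big(W_i([1,b])-W_i([1,a])\big)\,\big(G_i(a+1,b)-z\big).\tag{2}$$

*The first factor on the right side of each identity is positive.*

*Proof.* By definition, $\sum_i h_i(T_i,z)-v_0z=D(\boldsymbol T)(\mathsf{Rev}(\boldsymbol T)-z)$. This expression vanishes when $\boldsymbol T=\boldsymbol S$, and subtracting gives (1).

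Identity (2) is immediate for $a=0$. For $a\ge1$, write $R_k=\mathsf{Rev}_i([1,k])$, $W_k=W_i([1,k])$ and $x=V_i([1,a])/V_i([1,b])$. Since $R_b=xR_a+(1-x)\mathsf{Rev}_i([a+1,b])$ and $x^{\tau_i}=W_a/W_b$,

$$R_b-\mathsf{Rev}_i([a+1,b])=\frac{x}{1-x}\,(R_a-R_b)\qquad\text{and}\qquad f_i(x)=\frac{x}{1-x}\cdot\frac{W_b-W_a}{W_a}.$$

Substituting gives $G_i(a+1,b)=(W_bR_b-W_aR_a)/(W_b-W_a)$, which is equivalent to (2). □

**Interpretation of the Indices.** Plot each subset $X$ of nest $i$ at the point $(W_i(X),\,W_i(X)\mathsf{Rev}_i(X))$. Its score is the intercept of the line of slope $z$ through that point, and $G_i(a+1,b)$ is the slope of the chord between two prefixes. A point beneath a chord never outscores both ends of the chord. This explains both the next lemma and the lumping stage of the algorithm.

**Lemma 2.2 (Adjacent Prefixes).** *Let $X$ be a nonempty subset of nest $i$, and choose $k$ so that $V_i([1,k-1])<V_i(X)\le V_i([1,k])$. Then, for every real $z$,*

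$$h_i(X,z)\le\max\big\{h_i([1,k-1],z),\ h_i([1,k],z)\big\}.$$

*In particular, at every level and for every $p$, some prefix has the highest score among the subsets of $[1,p]$.*

*Proof.* We drop the subscript $i$. For every nonempty subset $Y$,

$$h(Y,z)=W(Y)^{1-1/\tau}\sum_{j\in Y}(r_j-r_k)v_j+(r_k-z)\,W(Y).$$

The terms $(r_j-r_k)v_j$ are nonnegative for $j<k$, zero for $j=k$ and nonpositive for $j>k$. Their sum over $Y$ is therefore at most $A=\sum_{j<k}(r_j-r_k)v_j\ge0$. Hence

$$h(Y,z)\le\varphi(W(Y)),\qquad\text{where}\quad\varphi(w)=A\,w^{1-1/\tau}+(r_k-z)\,w,$$

with equality for $Y=[1,k-1]$ and $Y=[1,k]$. (If $k=1$, then $A=0$ and we omit the first term of $\varphi$, so equality also holds for the empty prefix.) The function $\varphi$ is convex because $1-1/\tau\le0$. As $W(X)$ lies between $W([1,k-1])$ and $W([1,k])$, the inequality follows. For the last claim, note that $X\subseteq[1,p]$ forces $k\le p$. □

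We can now prove Theorem 2.3 of [4]. The optimal assortment in its hypothesis need not consist of prefixes.

**Theorem 2.3 (Optimality Condition).** *Suppose that $\boldsymbol S=([1,p_1],\dots,[1,p_m])$ contains an optimal assortment $\boldsymbol S^*$. Then $\boldsymbol S$ is optimal if and only if $G_i(j,p_i)\ge\mathsf{Rev}(\boldsymbol S)$ for all $i$ and all $1\le j\le p_i$.*

*Proof.* Take scores at level $z=\mathsf{Rev}(\boldsymbol S)$. By (2), the condition says that no $S_i$ is outscored by a shorter prefix. If it fails, switching to that prefix raises the revenue, by (1). If it holds, Lemma 2.2 gives $h_i(S_i^*,z)\le h_i(S_i,z)$ for all $i$, so $\mathsf{Rev}(\boldsymbol S^*)\le\mathsf{Rev}(\boldsymbol S)$ by (1). □

## 3. The Greedy Algorithm

The algorithm of [4] has two stages.

**Stage 1 (Lumping):** While some nest $i$ has adjacent products with $G_i(j,j)<G_i(j+1,j+1)$, merge them into one product of weight $v_{ji}+v_{j+1,i}$ and revenue $\mathsf{Rev}_i([j,j+1])$, and update the numbering and the indices. At the end, the indices are non-increasing within each nest.

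**Stage 2 (Removal):** Start with the assortment of all products. Among the last products of the nonempty nests, find one with the smallest index. If this index is below the current revenue, remove the product and repeat. Otherwise, or if no product is left, output the current assortment.

Offering a merged product means offering all of its constituents. Merging preserves their total weight and their total weighted revenue, so the score of a set does not depend on whether we view it before or after a merge. A lumped nest is again a nest, so Lemma 2.1 applies to it.

The main result, Theorem 3.2 of [4], is the following.

**Theorem 3.1 (Correctness).** *In the model of Section 1, the greedy algorithm outputs an optimal assortment, however ties are broken, and it can be run in $O(nm\log m)$ time.*

*Proof.* Fix a nest $i$ and a level $z$. Call a set *best* if it has the highest score among all subsets of the original nest. By Lemma 2.2, some prefix is best. Merging products $j$ and $j+1$ destroys the prefix $[1,j]$ and keeps all the others. If $[1,j]$ is best, then (2) gives

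$$G_i(j,j)\ \ge\ z\ \ge\ G_i(j+1,j+1),\tag{3}$$

and this merge is not made. So a best prefix survives Stage 1. By (2), extending a prefix by one product lowers its score exactly when that product has index below $z$. Since the indices are now non-increasing, we conclude:

$$\text{After Stage 1, for every } z\text{, the products with index at least } z \text{ form a best set at level } z.\tag{4}$$

Now let $\boldsymbol S$ be the output, and take $z=\mathsf{Rev}(\boldsymbol S)$. By (2), each removal raises the score of its nest at the level of the current revenue, so by (1) it raises the revenue. Every removed product therefore has index below $z$. Every remaining product has index at least $z$, by the stopping rule and the ordering of the indices. By (4), each $S_i$ is best at level $z$, and (1) gives $\mathsf{Rev}(\boldsymbol T)\le\mathsf{Rev}(\boldsymbol S)$ for every assortment $\boldsymbol T$.

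We count the operations much as in [4]. The index of a product depends only on the sums $\sum v_{ji}$ and $\sum r_{ji}v_{ji}$ over the two prefixes that it separates. It thus takes $O(1)$ time to compute, and merging other products does not change it. In Stage 1, push the products of a nest onto a stack in order, and after each push merge the top two for as long as they violate the ordering. There are $n$ pushes and fewer than $n$ merges per nest. In Stage 2, keep the last product of each nonempty nest in a heap, and maintain the numerator and denominator of the revenue. Each of the at most $nm$ removals costs $O(\log m)$ for the heap and $O(1)$ for the revenue. □

The output consists of prefixes, so we have also proved that some optimal assortment is revenue-ordered in every nest. Moreover, if an optimal assortment offers $[1,j]$ in nest $i$, with $1\le j<n$, then (1) shows that this prefix is best at the level of the optimal revenue, so (3) holds. Hence a revenue-ordered optimal assortment never separates adjacent products with strictly increasing indices. This is the lumpiness theorem of [4].

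## 4. Sensitivity Analysis

Nothing in this section is needed for Theorem 3.1. Let $Z(\delta)$ be the optimal revenue when every $r_{ji}$ is replaced by $r_{ji}-\delta$. Run Stage 1 once, on the original data. If $e$ is the $j$th product of lumped nest $i$, let $g_e=G_i(j,j)$ and $w_e=W_i([1,j])-W_i([1,j-1])$. Define

$$H(u)=\sum_e w_e\max\{g_e-u,0\}\qquad\text{and}\qquad\theta(u)=u-H(u)/v_0.$$

Since $H$ is continuous and non-increasing, $\theta$ is an increasing bijection of $\mathbb R$. The following proposition recovers Proposition 4.2 of [4] with explicit breakpoints. Its last claim uses the median search that is standard in fractional 0–1 programming [12], together with the fact that the median of $N$ numbers can be found in $O(N)$ time [13].

**Proposition 4.1 (Explicit Thresholds).** *In the model of Section 1, the assortment $\boldsymbol S(\delta)=\{e:\theta(g_e)\ge\delta\}$ attains $Z(\delta)$ for every real $\delta$. The function $Z$ is piecewise linear with at most $nm$ breakpoints, and its pieces and all the thresholds $\theta(g_e)$ can be computed in $O(nm\log m)$ time. For a single $\delta$, the assortment $\boldsymbol S(\delta)$ can be computed in $O(nm)$ time.*

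*Proof.* Let $u=\theta^{-1}(\delta)$ and $z=u-\delta$, so that $H(u)=v_0z$ and $\boldsymbol S(\delta)=\{e:g_e\ge u\}$. By (4) and (2), this assortment maximizes the total score at level $u$, and the maximum is $H(u)$. Writing $\mathsf{Rev}^\delta$ for the revenue after the reduction, we have for every $\boldsymbol T$ that

$$D(\boldsymbol T)\big(\mathsf{Rev}^\delta(\boldsymbol T)-z\big)=\sum_i h_i(T_i,u)-v_0z\ \le\ H(u)-v_0z=0,$$

with equality at $\boldsymbol T=\boldsymbol S(\delta)$. So $\boldsymbol S(\delta)$ is optimal, and by (2),

$$Z(\delta)=\frac{\sum_{e\in\boldsymbol S(\delta)}w_e(g_e-\delta)}{v_0+\sum_{e\in\boldsymbol S(\delta)}w_e}.$$

This is linear in $\delta$ between consecutive thresholds. Merging the $m$ sorted lists of indices takes $O(nm\log m)$ time. Running sums of $w_e$ and $w_eg_e$ then give all the thresholds and all the pieces.

For a single $\delta$, begin with all products undecided, and let $g$ be the median undecided index. If $\theta(g)\ge\delta$, accept the undecided products with index at least $g$. Otherwise, reject those with index at most $g$. Then repeat. In later rounds, rejected products contribute nothing to $H(g)$, and accepted products contribute through the two running sums. Each round therefore takes time linear in the number of undecided products and at least halves that number. The total time, including Stage 1, is $O(nm)$. □

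## References

[1] K. Talluri, G. van Ryzin, Revenue management under a general discrete choice model of consumer behavior, Mgmt. Sci. 50 (1) (2004) 15–33.

[2] D. McFadden, Modelling the choice of residential location, in: Spatial Interaction Theory and Planning Models, North-Holland, Amsterdam, 1978, pp. 75–96.

[3] J. M. Davis, G. Gallego, H. Topaloglu, Assortment optimization under variants of the nested logit model, Oper. Res. 62 (2) (2014) 250–273.

[4] G. Li, P. Rusmevichientong, A greedy algorithm for the two-level nested logit model, Oper. Res. Lett. 42 (5) (2014) 319–324.

[5] G. Gallego, H. Topaloglu, Constrained assortment optimization for the nested logit model, Mgmt. Sci. 60 (10) (2014) 2583–2601.

[6] T. Xie, A combinatorial algorithm for constrained assortment optimization under nested logit model, arXiv:1603.09014 (2016).

[7] G. Li, P. Rusmevichientong, H. Topaloglu, The d-level nested logit model: Assortment and price optimization problems, Oper. Res. 63 (2) (2015) 325–342.

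[8] W. Dinkelbach, On nonlinear fractional programming, Mgmt. Sci. 13 (7) (1967) 492–498.

[9] T. Fiig, K. Isler, C. Hopperstad, P. Belobaba, Optimization of mixed fare structures: Theory and applications, J. Revenue Pricing Mgmt. 9 (2010) 152–170.

[10] G. B. Dantzig, Discrete-variable extremum problems, Oper. Res. 5 (2) (1957) 266–288.

[11] G. van Ryzin, S. Mahajan, On the relationship between inventory costs and variety benefits in retail assortments, Mgmt. Sci. 45 (11) (1999) 1496–1509.

[12] P. Hansen, M. V. Poggi de Aragão, C. C. Ribeiro, Hyperbolic 0–1 programming and query optimization in information retrieval, Math. Program. 52 (1991) 255–263.

[13] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan, Time bounds for selection, J. Comput. Syst. Sci. 7 (4) (1973) 448–461.
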